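# How Far Can the Inverse-Variance Weighted Estimator Be Debiased? Sharp Bias Bounds in Two-Sample Summary-Data Mendelian Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased inverse-variance weighted (dIVW) estimator of Ye, Shao and Kang multiplies the IVW estimator by a factor that removes its leading bias under many weak instruments. Later corrections remove one more term. We ask how much bias can be removed altogether. For $p$ instruments of average strength $\kappa$, we give an explicit correction factor whose relative bias is exactly $e^{-\kappa p/2}$, for every $p$ and with no sign restrictions. The resulting estimator is first-order equivalent to dIVW. No estimator with bounded mean absolute error has uniformly smaller relative bias, and the factor is unique. Under bounded mean squared error, the answer is governed instead by the effective sample size $\kappa\sqrt p$. The smallest worst-case relative bias over $\kappa\sqrt p\ge\psi$ is then $\exp\{-(\pi^2/16+o(1))\psi^2\}$, as $\psi\to\infty$ with $\psi=o(\sqrt p)$. If one estimator must serve all such $\psi$, the best constant falls from $\pi^2/16$ to $1/4$, and a truncation of our correction factor attains it.

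## 1. Introduction

### 1.1 Motivation: Residual Bias Under Many Weak Instruments

Mendelian randomization (MR) estimates the effect $\beta$ of an exposure on an outcome by treating genetic variants as instrumental variables (IVs). In the two-sample summary-data design, one study reports the association $\hat\gamma_j$ of variant $j$ with the exposure. An independent study reports its association $\hat\Gamma_j$ with the outcome. Their standard deviations (SDs) are $\sigma_{Xj}$ and $\sigma_{Yj}$, for $j=1,\dots,p$.

Weak IVs attenuate the usual inverse-variance weighted (IVW) estimator. Ye, Shao and Kang (2021) repaired it with a multiplicative correction that recenters the denominator:

$$
\hat\beta_{\rm IVW}=\frac{\sum_j\hat\Gamma_j\hat\gamma_j\sigma_{Yj}^{-2}}{\sum_j\hat\gamma_j^2\sigma_{Yj}^{-2}},\qquad
\hat\beta_{\rm dIVW}=\frac{\sum_j\hat\Gamma_j\hat\gamma_j\sigma_{Yj}^{-2}}{\sum_j(\hat\gamma_j^2-\sigma_{Xj}^2)\sigma_{Yj}^{-2}}.
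$$

Let $\gamma_j=E\hat\gamma_j$, and let $\kappa=p^{-1}\sum_j\gamma_j^2/\sigma_{Xj}^2$ be the average IV strength. Ye, Shao and Kang proved that $\hat\beta_{\rm dIVW}$ is asymptotically normal when $\kappa\sqrt p\to\infty$ and no variant dominates. They read $\kappa\sqrt p$ as an effective sample size and advised that its estimate should exceed 20.

Their correction centers the limiting distribution. In finite samples, however, $\hat\beta_{\rm dIVW}$ has no mean, because its denominator has positive density at zero. What is the best possible correction factor, and how much bias must remain at a given IV strength?

### 1.2 Prior Work and Our Contributions

Xu et al. (2023) and Su et al. (2024) expand the dIVW estimator and find a leading bias term of order $\varphi=(\kappa p)^{-1}+(\kappa^2p)^{-1}$. Both remove this term. Su et al. state a remainder of order $\varphi^2$, the best rate we know for this model. Ma, Wang and Wu (2023) remove the separate bias caused by IV selection, and Tse (2026) compares first-order variances.

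In the linear IV model, Hirano and Porter (2015) show that unbiased estimation is impossible when the first stage is unrestricted. Andrews and Armstrong (2017) obtain unbiased estimators when first-stage signs are known, using the normal Mills ratio as in Voinov and Nikulin (1993). Angrist and Kolesár (2024) study that estimator conditionally on the estimated sign. Spiess (2017) reduces the bias of two-stage least squares by shrinkage.

Outside the IV setting, Doss and Sethuraman (1989) and Liu and Brown (1993) show that bias reduction can force the variance to diverge. Müller and Wang (2019) compute nearly unbiased estimators numerically. We know of no earlier sharp bound on the bias attainable without sign restrictions.

We make four contributions.

1. We construct a correction factor with relative bias exactly $e^{-\kappa p/2}$. It replaces the polynomial rates above by an exponential one, at no first-order cost.
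2. We show that this bias cannot be uniformly improved by any estimator with bounded mean absolute error, and that no other correction factor attains it.
3. We give a tuning-free truncation with bounded mean squared error. As $\kappa\to0$, its bias has exponent $\kappa^2p/4$, which is the best that can hold simultaneously over IV strengths.
4. Given a lower bound $\psi$ on the effective sample size, we show that the minimax bias under bounded mean squared error has exponent $\pi^2\psi^2/16$.

Section 2 sets up the problem. Section 3 treats the first two contributions and Section 4 the last two. Section 5 discusses implications and limitations. All proofs are in the Supplementary Material that follows the references.

## 2. Notation, Setup, and Assumption

We use the summary-data model of Ye, Shao and Kang (2021) with known SDs.

**Assumption 1.** The variables $\hat\gamma_j\sim N(\gamma_j,\sigma_{Xj}^2)$ and $\hat\Gamma_j\sim N(\beta\gamma_j,\sigma_{Yj}^2)$, $j=1,\dots,p$, are mutually independent. The SDs are known, and $v_j=\sigma_{Xj}^2/\sigma_{Yj}^2$ lies in a fixed interval $[\underline v,\bar v]\subset(0,\infty)$.

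This assumption is in force throughout. Put $x_j=\hat\gamma_j/\sigma_{Xj}$, $y_j=\hat\Gamma_j/\sigma_{Xj}$, $\mu_j=\gamma_j/\sigma_{Xj}$ and $W={\rm diag}(v_j)$. Then

$$
x\sim N(\mu,I),\qquad y\sim N(\beta\mu,W^{-1}),\qquad \Lambda:=\|\mu\|^2=\kappa p .
$$

In this notation $\hat\beta_{\rm dIVW}=y^\top Wx/D$, where $D=x^\top Wx-{\rm tr}\,W$. Write

$$
\theta=E(D)=\mu^\top W\mu,\qquad \sigma_D^2={\rm Var}(D)=\sum_jv_j^2(2+4\mu_j^2),\qquad \eta=\theta/\sigma_D .
$$

The quantity $\eta^2$ has order $\Lambda^2/(\Lambda+p)$, and it equals $\kappa^2p/(2+4\kappa)$ when the $v_j$ are equal. The asymptotic variance of the dIVW estimator is

$$
V=\theta^{-2}\sum_j\{v_j(\mu_j^2+1)+\beta^2v_j^2(\mu_j^2+2)\},
$$

which has order $(\Lambda+p)/\Lambda^2$ for bounded $\beta$.

An estimator $\tilde\beta$ is any measurable function of $(x,y)$. Its relative bias is

$$
{\rm RB}(\tilde\beta;\mu)=\sup_{0<|\beta|\le1}\frac{|E_{\beta,\mu}\tilde\beta-\beta|}{|\beta|}.
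$$

Rescaling the outcome turns $[-1,1]$ into any other symmetric interval. We consider two classes of estimators, with suprema over $\mu\in\mathbb R^p$ and $|\beta|\le1$:

$$
\mathcal E_1=\{\tilde\beta:\sup E_{\beta,\mu}|\tilde\beta|<\infty\},\qquad
\mathcal E_2(M)=\{\tilde\beta:\sup E_{\beta,\mu}\tilde\beta^2\le M\}.
$$

They express bounded mean absolute error and bounded mean squared error, respectively. Unless stated otherwise, $C$ denotes a constant depending only on $\underline v$ and $\bar v$, and $C_\epsilon$ may also depend on $\epsilon$.

## 3. The Mills-Ratio IVW Estimator

### 3.1 Exact Bias

When $D>0$, we have $1/D=\int_0^\infty e^{-tD}dt$. We replace $tD$ by a function with the same derivative at $t=0$:

$$
A_t(x)=\sum_{j=1}^p\Big\{\frac{e^{2v_jt}-1}{2}\,x_j^2-v_jt\Big\},\qquad
K(x)=\int_0^\infty e^{-A_t(x)}dt .
$$

The integral is finite for every $x\ne0$. The *Mills-ratio IVW estimator* is

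$$
\hat\beta_{\rm Mills}=K(x)\sum_{j=1}^p\hat\Gamma_j\hat\gamma_j\sigma_{Yj}^{-2}.
$$

The name comes from the case of equal $v_j$. Let $R=\|x\|^2$ and let $f_p$ be the $\chi^2_p$ density. A change of variable then gives

$$
\hat\beta_{\rm Mills}=\hat\beta_{\rm IVW}\,\frac{\int_R^\infty f_p(r)\,dr}{2f_p(R)},
\qquad\text{whereas}\qquad
\hat\beta_{\rm dIVW}=\hat\beta_{\rm IVW}\,\frac{R}{R-p}. \tag{3.1}
$$

**Theorem 3.1.**

(a) For every $p$, $\mu$ and $\beta$,
$$E\,\hat\beta_{\rm Mills}=\beta\,(1-e^{-\kappa p/2}).$$

(b) $E|\hat\beta_{\rm Mills}|\le C|\beta|+C\sqrt{\Lambda+p}/(1+\Lambda)$. In particular, $\hat\beta_{\rm Mills}\in\mathcal E_1$.

(c) If $\beta$ is fixed and $\kappa\sqrt p\to\infty$, then $\hat\beta_{\rm Mills}-\hat\beta_{\rm dIVW}=O_P(V)=o_P(V^{1/2})$.

We make three comments.

First, the bias depends only on the total strength $\kappa p$. Null IVs do not affect it, and it is below 1% once $\kappa p\ge9.22$. For comparison, take equal $v_j$, $p=1119$ as in the BMI-CAD data of Ye, Shao and Kang, and $\kappa\sqrt p=20$. The leading relative bias term of dIVW is then $2(\Lambda+p)/\Lambda^2\approx0.8\%$ (Su et al., 2024), while $e^{-\kappa p/2}<e^{-334}$.

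Second, Theorem 4.1 of Ye, Shao and Kang gives $V^{-1/2}(\hat\beta_{\rm dIVW}-\beta)\to N(0,1)$ in distribution when $p\to\infty$, $\kappa\sqrt p\to\infty$ and $\max_j\mu_j^2/(\Lambda+p)\to0$. By part (c), the same limit and the same standard errors apply to $\hat\beta_{\rm Mills}$.

Third, two small cases are familiar. For $p=1$, (3.1) is the estimator of Andrews and Armstrong (2017) with the known sign replaced by the estimated sign. For $p=2$, the factor in (3.1) equals one, and part (a) recovers the classical bias of two-stage least squares with two instruments (Richardson, 1968).

### 3.2 Optimality and Uniqueness

**Theorem 3.2.** Fix $p$ and let $\tilde\beta\in\mathcal E_1$.

(a) For each unit vector $u\in\mathbb R^p$, at least one of the following holds:
$$
{\rm RB}(\tilde\beta;tu)\ge e^{-t^2/2}\ \text{ for all }t\in\mathbb R,
\qquad\text{or}\qquad
\limsup_{|t|\to\infty}e^{t^2/2}\,{\rm RB}(\tilde\beta;tu)=\infty .
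$$

(b) Suppose that $\tilde\beta$ equals $\hat\beta_{\rm IVW}$ times a function of $x$, and that $\sup_\mu e^{\kappa p/2}{\rm RB}(\tilde\beta;\mu)<\infty$. Then $\tilde\beta=\hat\beta_{\rm Mills}$ almost surely.

Thus an estimator in $\mathcal E_1$ that is less biased than $\hat\beta_{\rm Mills}$ at even one $\mu$ is more biased, by an unbounded factor, along the line through $\mu$. Part (a) allows any dependence on the outcome data. Its proof reduces the claim to the equality case of Hardy's (1933) uncertainty principle.

### 3.3 Extension to Screening, Balanced Horizontal Pleiotropy, and Sample Overlap

Suppose an independent selection dataset retains the IVs independently with probabilities $q_{\lambda,j}$. Apply $\hat\beta_{\rm Mills}$ to the retained IVs, returning zero if there are none. Conditioning on the selection shows that the relative bias is exactly

$$
\prod_{j=1}^p\big(1-q_{\lambda,j}+q_{\lambda,j}e^{-\mu_j^2/2}\big)\ \ge\ e^{-\kappa p/2}.
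$$

So screening, which is used to reduce the bias of IVW, can only increase the bias after the optimal correction. If the selection data estimate the same $\gamma_j$, their precision-weighted average with $\hat\gamma_j$ is sufficient. All our bounds then apply with the pooled SDs.

Apart from integrability, Theorem 3.1(a) uses the outcome model only through $E(y\mid x)=\beta\mu$. It therefore holds under balanced horizontal pleiotropy, with no need to estimate the pleiotropic variance.

Finally, suppose overlapping samples make $(x,y)$ jointly normal with ${\rm Cov}(y,x)=\rho I$, where $\rho$ is known. Applying the estimator to $y-\rho x$ and adding $\rho$ gives bias exactly $(\rho-\beta)e^{-\kappa p/2}$.

## 4. The Smallest Bias Under Bounded Mean Squared Error

### 4.1 A Truncated Estimator

Theorem 3.1 gives a small bias even when $\kappa\sqrt p$ is bounded, a regime in which uniformly consistent estimation is impossible (Mikusheva and Sun, 2022). The cost is a heavy tail. For equal $v_j$ and $p\ge2$, the variance of (3.1) is infinite. We therefore discard the event on which the dIVW denominator has the wrong sign:

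$$
\hat\beta_+=\hat\beta_{\rm Mills}\,I(D>0).
$$

**Theorem 4.1.**

(a) For every $p$, we have $\hat\beta_+\in\mathcal E_2(C)$ and
$$
{\rm RB}(\hat\beta_+;\mu)\le C(1+\eta^2)e^{-\eta^2/2}\quad\text{for all }\mu .
$$
Theorem 3.1(c) also holds for $\hat\beta_+$.

(b) Let $M,C_0,c>0$ be fixed and let $\psi_p\to\infty$ as $p\to\infty$. Suppose estimators $\tilde\beta_p\in\mathcal E_2(M)$ satisfy ${\rm RB}(\tilde\beta_p;\mu)\le C_0e^{-c\kappa^2p}$ whenever $\kappa\sqrt p\le\psi_p$. Then $c\le1/4$.

For equal $v_j$, we have $\eta^2/2=\kappa^2p/(4+8\kappa)$. So part (a) attains every $c<1/4$ when $\psi_p=o(\sqrt p)$, and part (b) is sharp. It is also sharp for unequal $v_j$. The two bounds in (a) hold, with the same proof, if every $v_j$ is replaced by 1 in the definitions of $\hat\beta_+$ and $\eta$.

### 4.2 Minimax Bias at a Given Effective Sample Size

A guideline such as "$\kappa\sqrt p$ above 20" suggests a different goal. We would like the estimator to be stable at all strengths, and as nearly unbiased as possible above the threshold. Define

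$$
\mathcal B_p(\psi,M)=\inf_{\tilde\beta\in\mathcal E_2(M)}\ \sup_{\mu:\ \kappa\sqrt p\ge\psi}{\rm RB}(\tilde\beta;\mu).
$$

**Theorem 4.2.**

(a) For all $p\ge1$, $\psi>0$, $M>0$ and $0<\delta\le1/5$,
$$
\log\mathcal B_p(\psi,M)\ge-(1+C\delta)\frac{\pi^2\psi^2}{16}-\frac C\delta\log\big(3+3\psi\sqrt{\bar vM}\big).
$$

(b) For each $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. Whenever $C_\epsilon\le\psi\le\sqrt p/C_\epsilon$, an explicit estimator $\hat\beta_\psi\in\mathcal E_2(C_\epsilon)$ satisfies
$$
\sup_{\mu:\ \kappa\sqrt p\ge\psi}{\rm RB}(\hat\beta_\psi;\mu)\le\exp\Big\{-(1-\epsilon)\frac{\pi^2\psi^2}{16}\Big\}.
$$
Moreover, ${\rm Var}(\hat\beta_\psi)\le C_\epsilon V$ for all $\mu\ne0$ and $|\beta|\le1$.

(c) Consequently, if $\psi\to\infty$, $\psi=o(\sqrt p)$, $M\to\infty$ and $\log M=o(\psi^2)$, then
$$
\mathcal B_p(\psi,M)=\exp\Big\{-\Big(\frac{\pi^2}{16}+o(1)\Big)\psi^2\Big\}.
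$$

The regime in (c) places the threshold where $\kappa\to0$ and $\kappa\sqrt p\to\infty$. There the IVW estimator converges to zero while dIVW remains consistent. The theorem shows that the effective sample size of Ye, Shao and Kang determines the least attainable bias, whatever the variance ratios.

The constant is also insensitive to the risk budget. It is the same whether $M$ grows arbitrarily slowly or as fast as $e^{o(\psi^2)}$. Comparison with Theorem 4.1 shows that targeting a single $\psi$ multiplies the best exponent by $\pi^2/4$.

The lower bound extends the bias to an entire function of $\kappa p$ and solves an extremal problem for that function. Complex analysis has been used for other bias–variance problems by Polyanskiy, Suresh and Wu (2017). The upper bound averages shortened versions of the integral $K$ over complex endpoints. The averaging weights are products of the Chebyshev-type window functions of van der Maas (1954).

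## 5. Summary and Discussion

The least attainable relative bias depends on what else is required of the estimator.

| Requirement | Optimal relative bias | Attained by |
|---|---|---|
| Bounded mean absolute error, all strengths at once | $e^{-\kappa p/2}$ exactly | $\hat\beta_{\rm Mills}$ |
| Bounded mean squared error, all small $\kappa$ at once | $\exp\{-(1/4+o(1))\kappa^2p\}$ | $\hat\beta_+$ with equal weights |
| Bounded mean squared error, worst case over $\kappa\sqrt p\ge\psi$ | $\exp\{-(\pi^2/16+o(1))\psi^2\}$ | $\hat\beta_\psi$ |

Of the three, $\hat\beta_+$ is the natural candidate for practice. It needs a single one-dimensional integral, has no tuning parameter, and can be reported with the dIVW standard error. We regard $\hat\beta_\psi$ as a theoretical benchmark, since its constants are not optimized.

The results have limitations. They assume exact normality and known SDs, and in applications departures from these assumptions may well outweigh an exponentially small bias. We have not compared the estimators by simulation. Finally, Theorem 4.2(a) holds for all $p$ and $\psi$, but we have shown it to be sharp only when $\psi=o(\sqrt p)$.

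---

# Supplementary Material: Proofs

We write $\phi$ for the standard normal density in the relevant dimension and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable. For $z\in\mathbb C$, let $d(z)$ be the distance from $z$ to $[0,\infty)$.

We use the Phragmén–Lindelöf principle in the following form. Suppose $G$ is analytic in a sector of angle $\alpha$, continuous on its closure, and $O(\exp(c|z|^a))$ for some $a<\pi/\alpha$. Then $|G|$ is at most its supremum on the boundary.

## S1. Proof of Theorem 3.1

**Parts (a) and (b).** Completing the square in each coordinate gives

$$
e^{-A_t(x)}\phi(x-\mu)=a(t)\phi_t(x),\qquad a(t)=\exp\Big\{-\frac12\sum_j(1-e^{-2v_jt})\mu_j^2\Big\}, \tag{S1}
$$

where $\phi_t$ is the $N(e^{-2tW}\mu,e^{-2tW})$ density. Under $\phi_t$, the variable $\mu^\top Wx$ has mean $m(t)=\sum_jv_j\mu_j^2e^{-2v_jt}$ and variance at most $\bar v\,m(t)$. Also $a'=-am$.

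We claim that for every $s\ge0$,

$$
\int_s^\infty E\big(|\mu^\top Wx|e^{-A_t}\big)dt\le\int_s^\infty a\,(m+\sqrt{\bar vm})\,dt\le Ca(s). \tag{S2}
$$

Indeed, $\int_s^\infty am\le a(s)$, and this also bounds the integral of $a\sqrt m$ over the part where $m\ge1$. The set where $m<1$ is a half-line starting at some $t_1\geq0$. On it, $m(t)\le e^{-2\underline v(t-t_1)}$, so it contributes at most $a(s)/\underline v$ to $\int_s^\infty a\sqrt m$.

Under $\phi_t$ we also have $E\|x\|^2\le(\Lambda+p)e^{-2\underline vt}$. Moreover, $a(t)\le\exp\{-\Lambda(1-e^{-\underline vt})/2\}$. Substituting $r=1-e^{-\underline vt}$ gives

$$
E(K\|x\|)\le\frac{\sqrt{\Lambda+p}}{\underline v}\int_0^1e^{-\Lambda r/2}dr\le\frac{C\sqrt{\Lambda+p}}{1+\Lambda}.
$$

Since $E(|y^\top Wx|\mid x)\le|\beta||\mu^\top Wx|+\sqrt{\bar v}\|x\|$, this bound and (S2) prove (b). They also justify Fubini's theorem in

$$
E\hat\beta_{\rm Mills}=\beta\int_0^\infty a(t)m(t)\,dt=\beta\{a(0)-a(\infty)\}=\beta(1-e^{-\Lambda/2}).
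$$

**Part (c).** The exponential series gives

$$
A_t\ge tD+t^2\|Wx\|^2\quad(t\ge0),\qquad A_t\le tD+Ct^2\|x\|^2\quad(0\le t\le1). \tag{S3}
$$

Hence, on $\{D>0\}$,

$$
0\le1-DK=\int_0^\infty De^{-tD}\{1-e^{-(A_t-tD)}\}dt\le\frac{C\|x\|^2}{D^2}+e^{-D}.
$$

If $\kappa\sqrt p\to\infty$, then $\eta\to\infty$, so $D/\theta\to1$ in probability. Also $\|x\|^2=O_P(\Lambda+p)$ and $e^{-D}\le1/D$ for $D>0$. Thus $1-DK=O_P(V)$.

Finally, $y^\top Wx=O_P(\Lambda+\sqrt p)$, so $\hat\beta_{\rm dIVW}=O_P(1)$. The claim follows from $\hat\beta_{\rm Mills}=DK\hat\beta_{\rm dIVW}$ and $V\to0$. ∎

## S2. Proof of Theorem 3.2

The following lemma is the standard step in the proof of Hardy's theorem.

**Lemma 1.** Let $G$ be entire and bounded on $[0,\infty)$. Suppose $|G(z)|\le C_1(1+|z|)e^{c({\rm Re}\,z)^2}$ on $\{{\rm Re}\,z\ge0\}$ for some $C_1,c>0$. Then $G(z)/(1+z)$ is bounded on $\{{\rm Re}\,z\ge0\}$.

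*Proof.* For $\epsilon>0$, consider $G_\epsilon(z)=e^{i\epsilon z^2}G(z)/(1+z)$ in the first quadrant. Note that $|e^{i\epsilon z^2}|=e^{-2\epsilon\,{\rm Re}\,z\,{\rm Im}\,z}$. So $G_\epsilon$ is bounded, independently of $\epsilon$, on the positive axis and on the region $2\epsilon\,{\rm Im}\,z\ge c\,{\rm Re}\,z$.

The remaining sector has angle less than $\pi/2$, so the same bound holds there by Phragmén–Lindelöf. Now let $\epsilon\to0$. For the fourth quadrant, use $e^{-i\epsilon z^2}$. ∎

**Part (a).** Constants in this proof may depend on $\tilde\beta$. Put $\xi=u^\top Wy$. At $\mu=tu$, the likelihood ratio of $\beta$ against $0$ is $\exp(\beta t\xi-\beta^2t^2u^\top Wu/2)$.

For $|t|\ge1$, take $\beta=\pm1/t$ and use $|\xi|\le e^\xi+e^{-\xi}$. Because $\tilde\beta\in\mathcal E_1$, this gives $E_{0,tu}|\tilde\beta\xi|\le C_1$. The bound extends to $|t|<1$ with a larger constant, since $\phi(s-t)\le e^{1/2}\{\phi(s-1)+\phi(s+1)\}$ for such $t$.

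Let $r(s)=E_{0,tu}(\tilde\beta\xi\mid u^\top x=s)$, which does not depend on $t$. Define

$$
b(z)=1-z\int r(s)\phi(s-z)\,ds .
$$

Since $|\phi(s-z)|=\phi(s-{\rm Re}\,z)e^{({\rm Im}\,z)^2/2}$, the function $b$ is entire and

$$
|b(z)|\le C_2(1+|z|)e^{({\rm Im}\,z)^2/2}.
$$

Differentiating within the exponential family gives $b(t)=1-\partial_\beta E_{\beta,tu}\tilde\beta\,|_{\beta=0}$ for real $t$. If ${\rm RB}(\tilde\beta;tu)$ is finite, then $E_{0,tu}\tilde\beta=0$ by continuity. Letting $\beta\to0$ in the definition of RB shows that

$$
|b(t)|\le{\rm RB}(\tilde\beta;tu). \tag{S4}
$$

Suppose the second alternative in (a) fails. Then $G(z)=e^{z^2/2}b(z)$ is bounded on $\mathbb R$, and $|G(z)|\le C_2(1+|z|)e^{({\rm Re}\,z)^2/2}$. Applying Lemma 1 to $G(z)$ and $G(-z)$ shows that $G(z)=O(1+|z|)$ on $\mathbb C$.

So $G$ is a polynomial of degree at most one. It is bounded on $\mathbb R$ and $G(0)=1$, so $G\equiv1$. Therefore $b(t)=e^{-t^2/2}$, and (S4) gives the first alternative.

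**Part (b).** Write $\tilde\beta=\tilde K(x)\,y^\top Wx$ and put $f=(\tilde K-K)\phi$. Integrability of both estimators at $\beta=0$ gives $\int\|x\|e^{\mu^\top x}|f(x)|dx<\infty$ for all $\mu$.

The proof of (a) gives $E_\mu(\tilde K\mu^\top Wx)=1-e^{-\Lambda/2}$ for all $\mu$. The same identity holds for $K$, so

$$
\int\mu^\top Wx\;e^{\mu^\top x}f(x)\,dx=0\quad\text{for all }\mu .
$$

It follows that the smooth function $L(\mu)=\int(e^{\mu^\top x}-1)f(x)dx$ is constant along each curve $t\mapsto e^{-tW}\mu$. These curves converge to $0$ and $L(0)=0$, so $L\equiv0$.

Its gradient $\int xe^{\mu^\top x}f(x)dx$ therefore vanishes. By uniqueness of Laplace transforms, $f=0$ almost everywhere. ∎

## S3. Proof of Theorem 4.1(a)

Use $\log(1+a)\ge a-a^2/2$ and $(1+a)^{-1}\ge1-a$ for $a\geq0$. For $t\ge0$, these give

$$
Ee^{-tD}=\prod_j\frac{e^{tv_j}}{\sqrt{1+2tv_j}}\exp\Big(-\frac{tv_j\mu_j^2}{1+2tv_j}\Big)\le e^{-t\theta+t^2\sigma_D^2/2}. \tag{S5}
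$$

**Second moment.** On $\{D>0\}$, (S3) gives $K\le1/D$ and $K\le1/\|Wx\|\le C/\sqrt p$. Hence $K\le C/(\Lambda+\sqrt p)$ when $D>\theta/2$.

By (S5), $P(D\le\theta/2)\le e^{-\eta^2/8}$. Considering $\Lambda\le p$ and $\Lambda>p$ separately shows that $(\Lambda+\sqrt p)/\sqrt p\le C(1+\eta^2)$. Together these bounds yield

$$
\|K\,I(D>0)\|_{L^4}\le C/(\Lambda+\sqrt p).
$$

For $|\beta|\le1$, we have $\|y^\top Wx\|_{L^4}\le C(\Lambda+\sqrt p)$. Hölder's inequality now gives $E\hat\beta_+^2\le C$.

**Bias.** By Theorem 3.1(a),

$$
{\rm RB}(\hat\beta_+;\mu)\le e^{-\Lambda/2}+\int_0^\infty E\{|\mu^\top Wx|e^{-A_t}I(D\le0)\}dt .
$$

Take $s=\theta/\sigma_D^2$. By (S1), (S3) and (S5),

$$
e^{-\Lambda/2}\le a(s)=Ee^{-A_s}\le Ee^{-sD}\le e^{-\eta^2/2}.
$$

By (S2), the integral over $t>s$ is therefore at most $Ce^{-\eta^2/2}$.

For $t\le s$ and $D\le0$, we have $e^{-A_t}\le e^{-sD}$. Tilting by $e^{-sD}$ divides the mean and variance of $x_j$ by $1+2sv_j$. So the integral over $t\le s$ is at most

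$$
s(\theta+\|W\mu\|)Ee^{-sD}\le(\eta^2+\eta/2)e^{-\eta^2/2}.
$$

This proves the bias bound. The last claim follows because $P(D>0)\to1$ when $\kappa\sqrt p\to\infty$. ∎

## S4. Proofs of Theorems 4.1(b) and 4.2(a)

Both lower bounds rest on one lemma.

**Lemma 2.** For every $\tilde\beta\in\mathcal E_2(M)$ there is an entire function $b$ with $b(0)=1$ such that

$$
|b(\Lambda)|\le\sup_{\|\mu\|^2=\Lambda}{\rm RB}(\tilde\beta;\mu)\quad(\Lambda\ge0),\qquad
|b(z)|\le1+|z|\sqrt{\bar vM/p}\;e^{d(z)^2/(4p)}\quad(z\in\mathbb C).
$$

*Proof.* *Step 1: reduction to a radial linear estimator.* Let $h(x)=E(\tilde\beta\,Wy\mid x)$, computed at $\beta=0$. Then $W^{1/2}y$ is standard normal, so Bessel's inequality gives $E_\mu\|h\|^2\le\bar vM$. As in (S4),

$$
|1-\mu^\top E_\mu h|\le{\rm RB}(\tilde\beta;\mu).
$$

Average $O^\top h(Ox)$ over the orthogonal group. The result has the form $k(\|x\|^2)x$, and it obeys the same second moment bound by Jensen's inequality.

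Let $f_{n,z}=e^{-z/2}\sum_{l\ge0}(z/2)^lf_{n+2l}/l!$. For $z\ge0$ this is the noncentral $\chi^2_n$ density, and the series defines it for all $z\in\mathbb C$. We use the standard identities

$$
E_\mu\{k(\|x\|^2)x\}=\mu\int kf_{p+2,\Lambda},\qquad rf_{p,\Lambda}(r)=pf_{p+2,\Lambda}(r)+\Lambda f_{p+4,\Lambda}(r).
$$

Define $b(z)=1-z\int kf_{p+2,z}$. By the first identity, $b(\Lambda)$ is the average of $1-\mu^\top E_\mu h$ over the sphere $\|\mu\|^2=\Lambda$. This proves the first bound. The second identity gives

$$
\int k^2f_{p+2,\Lambda}\le\bar vM/p\quad\text{for all }\Lambda\ge0. \tag{S6}
$$

In particular, the series defining $b$ converges absolutely everywhere, so $b$ is entire.

*Step 2: a bound at complex noncentrality.* We show that for $\Lambda\ge0$ and $\Delta\in\mathbb C$,

$$
\int|f_{n,\Lambda+\Delta}|^2/f_{n,\Lambda}\le e^{|\Delta|^2/(2n)}. \tag{S7}
$$

For $\Delta\ge0$, the ratio $f_{n,\Delta}/f_{n,0}$ is a spherical average of normal likelihood ratios in $\mathbb R^n$. Let $S$ be uniform on the unit sphere. For $\Delta,\Delta'\ge0$, it follows that

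$$
\int\frac{f_{n,\Delta}f_{n,\Delta'}}{f_{n,0}}=Ee^{\sqrt{\Delta\Delta'}S_1}=\sum_{l\ge0}\frac{(\Delta\Delta'/4)^l}{l!\,(n/2)_l},
$$

where $(n/2)_l\ge(n/2)^l$ is the rising factorial. Both ends of this identity are entire in $(\Delta,\Delta')$. Taking $\Delta'=\bar\Delta$ proves (S7) for $\Lambda=0$.

For general $\Lambda$, let $Q$ be the law of $\chi^2_{2J}$ with $J\sim{\rm Poisson}(\Lambda/2)$. Then $f_{n,\Lambda+\Delta}=f_{n,\Delta}*Q$. By the Cauchy–Schwarz inequality,

$$
|f_{n,\Delta}*Q|^2\le f_{n,\Lambda}\cdot\{(|f_{n,\Delta}|^2/f_{n,0})*Q\}.
$$

Dividing by $f_{n,\Lambda}$ and integrating proves (S7).

To finish, take $n=p+2$, $\Lambda=\max({\rm Re}\,z,0)$ and $\Delta=z-\Lambda$, so that $|\Delta|=d(z)$. Combine (S6) and (S7) by the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.1(b).** Let $b_p$ be the function that Lemma 2 gives for $\tilde\beta_p$. The functions $b_p(\sqrt p\,z)$ are bounded by $1+\sqrt{\bar vM}|z|e^{d(z)^2/4}$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $g$. This limit obeys the same bound, has $g(0)=1$, and satisfies $|g(t)|\le C_0e^{-ct^2}$ for $t\ge0$.

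Suppose $c>1/4$. By Lemma 1, $G(z)=e^{z^2/4}g(z)/(1+z)$ is bounded by some $C_1$ on the right half-plane.

For any $a>0$, the function $e^{az}G(z)$ is bounded on the positive axis. It is also bounded by $C_1$ on the imaginary axis. Phragmén–Lindelöf shows that it is bounded in both quadrants, and then that it is bounded by $C_1$ in the half-plane.

Letting $a\to\infty$ gives $G=0$ on $(0,\infty)$. This contradicts $G(0)=1$. ∎

**Proof of Theorem 4.2(a).** Fix $\tilde\beta\in\mathcal E_2(M)$ and let $B=\sup_{\kappa\sqrt p\ge\psi}{\rm RB}(\tilde\beta;\mu)$. Put $g(z)=b(\psi\sqrt p\,z)$ and $L=1+\psi\sqrt{\bar vM}$. By Lemma 2,

$$
g(0)=1,\qquad |g|\le B\text{ on }[1,\infty),\qquad |g(z)|\le L(1+|z|)e^{\psi^2d(z)^2/4}. \tag{S8}
$$

On $\{{\rm Re}\,w>0\}$ define

$$
Z(w)=w\arctan\frac1w=\frac w{2i}\{\log(w+i)-\log(w-i)\}.
$$

This function tends to 1 at infinity. It extends continuously to the imaginary axis except at $\pm i$, with

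$$
Z(is)=\frac s2\log\Big|\frac{1+s}{1-s}\Big|+\frac{i\pi s}2\,I(|s|<1).
$$

Thus $Z(is)\in[1,\infty)$ for $|s|>1$, and ${\rm Re}\,Z(is)\ge0$ for $|s|<1$.

Near $\pm i$, we have $Z(w)=-\frac12\log|w\mp i|+O(1)$. Hence ${\rm Im}\,Z$ is bounded and ${\rm Re}\,Z$ is bounded below on the half-plane. By the minimum principle, ${\rm Re}\,Z\ge0$ throughout.

Let $c=Z(\delta)\le\pi\delta/2<1/3$, and put $Z_\delta=(Z-c)/(1-c)$. Then ${\rm Re}\,Z_\delta\ge-1/2$, which implies $1+|Z_\delta|\le3|1+Z_\delta|$. Also $d(Z_\delta)$ is bounded. So by (S8),

$$
\Phi(w)=\frac{g(Z_\delta(w))}{1+Z_\delta(w)}
$$

is bounded and analytic on the right half-plane, with $\Phi(\delta)=1$.

For $|s|>1$ we have $|\Phi(is)|\le B$. For $|s|<1$,

$$
d(Z_\delta(is))^2\le\frac{c^2+\pi^2s^2/4}{(1-c)^2}\le\frac{\pi^2(\delta^2+s^2)}{4(1-c)^2}.
$$

For a bounded analytic function, $\log|\Phi(\delta)|$ is at most the integral of $\log|\Phi(is)|$ against the Poisson kernel $\delta/\{\pi(\delta^2+s^2)\}$. This kernel gives mass $(2/\pi)\arctan\delta$ to $\{|s|>1\}$. Therefore

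$$
0\le\log(3L)+\frac{2\delta}\pi\cdot\frac{\pi^2\psi^2}{16(1-c)^2}+\frac2\pi\arctan(\delta)\log B .
$$

Rearranging, and using $\delta/\{(1-c)^2\arctan\delta\}\le1+C\delta$, proves the claim. ∎

## S5. Proof of Theorem 4.2(b) and (c)

We first construct the averaging weights.

**Lemma 3.** Let $0<\epsilon<1/9$ and $H=(1-4\epsilon)\pi\psi/4$. There are $\delta\in(0,\sqrt{\epsilon/2}]$ and $C_\epsilon$, depending only on $\epsilon$, with the following property. For $\psi\ge C_\epsilon$, the path $\mathcal C=\{(\delta\pm i)r:0\le r\le H\}$ carries a complex measure $\nu$ of total mass one such that

$$
|d\nu|\le C_\epsilon e^{-(1+2\epsilon)r^2}dr,\qquad
\Big|\int e^{-\ell\omega}d\nu(\omega)\Big|\le C_\epsilon He^{-H^2}\quad\text{for all }\ell\ge\psi .
$$

*Proof.* *Step 1: an exponent.* For an integer $n\geq2$, put $c_l=\sqrt{1-(l/n)^2}$ and

$$
U(\zeta)=\frac1n\sum_{l=1}^{n-1}\Big({\rm Re}\sqrt{c_l^2+\zeta^2}-c_l\Big),
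$$

where square roots have nonnegative real part.

Let $q(c,t)=\{c-\sqrt{(c^2-t^2)_+}\}/t^2$, with $q(c,0)=1/(2c)$. This function is continuous for $c>0$ and satisfies $0\le q\le1/c$. Comparing the areas of two quarter discs gives

$$
\int_0^1q(\sqrt{1-s^2},t)\,ds=\frac\pi4\qquad(0\le t\le1).
$$

Now $-U(it)/t^2=n^{-1}\sum_lq(c_l,t)$ is a Riemann sum for this integral. The integrand is uniformly continuous away from $s=1$, and it is dominated by $(1-s^2)^{-1/2}$. So we can fix $n$ such that the sum is at least $(1-\epsilon)\pi/4$ for all $t\in[0,1]$.

The function $U((\delta+i)t)/t^2$ extends continuously to $(\delta,t)\in[0,1]^2$. Hence we can fix $\delta\in(0,\sqrt{\epsilon/2}]$ with

$$
U((\delta\pm i)t)\le-(1-2\epsilon)\pi t^2/4\qquad(0\le t\le1). \tag{S9}
$$

In the open first quadrant, the derivative of ${\rm Re}\sqrt{c^2+\zeta^2}$ with respect to ${\rm Im}\,\zeta$ is $-{\rm Im}(\zeta/\sqrt{c^2+\zeta^2})$. This is negative, because $0<\arg(c^2+\zeta^2)<\arg\zeta^2$. So $U$ decreases in $|{\rm Im}\,\zeta|$, and

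$$
U(\delta+it)\le U(\delta+i)\quad(|t|\ge1),\qquad U(\zeta)\le{\rm Re}\,\zeta\quad({\rm Re}\,\zeta\ge0). \tag{S10}
$$

*Step 2: a window function.* Define

$$
F(\omega)=\Big(1+\frac\omega H\Big)^{-2}\prod_{l=1}^{n-1}\frac{\cosh\{(\psi/n)\sqrt{H^2c_l^2+\omega^2}\}}{\cosh(\psi Hc_l/n)} .
$$

Since $\cosh$ is even, $F$ is analytic for ${\rm Re}\,\omega>-H$. It satisfies

$$
|F(\omega)|\le2^n|1+\omega/H|^{-2}\exp\{\psi H\,U(\omega/H)\}.
$$

Since $(1-2\epsilon)/(1-4\epsilon)\ge1+2\epsilon$, (S9) gives $|F|\le2^ne^{-(1+2\epsilon)r^2}$ on $\mathcal C$.

Orient $\mathcal C$ upward, and extend it by the two vertical rays $\{\delta H+it:|t|\ge H\}$. By (S10), $|F|\le2^n(H/t)^2e^{-H^2}$ on these rays.

For $\ell\ge\psi$, (S10) also shows that $e^{-\ell\omega}F(\omega)=O(|\omega|^{-2})$ on the right half-plane. By Cauchy's theorem, its integral over the extended path is zero. Bounding the contribution of the rays gives

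$$
\Big|\int_{\mathcal C}e^{-\ell\omega}F(\omega)d\omega\Big|\le2^{n+1}He^{-H^2}.
$$

*Step 3: normalization.* As $\psi\to\infty$, $F(\omega)\to e^{\tau\omega^2}$ pointwise. Here $\tau=\{\psi/(2nH)\}\sum_lc_l^{-1}$ is positive and does not depend on $\psi$. By dominated convergence and $\delta<1$, we have $\int_{\mathcal C}F\,d\omega\to i\sqrt{\pi/\tau}\ne0$.

For large $\psi$, the measure $d\nu=F\,d\omega/\int_{\mathcal C}F\,d\omega$ therefore has the required properties. ∎

**The estimator.** Take $\epsilon$, $\delta$ and $\nu$ from Lemma 3, and assume $\psi\le\delta\sqrt p/15$. For complex $u$ and $s$ in the open unit disc, define

$$
e_u(x)=(1-u)^{-p/2-1}\exp\Big\{-\frac{u\|x\|^2}{2(1-u)}\Big\},\qquad K_s(x)=\frac12\int_0^se_u(x)\,du,
$$

where the integral runs along the segment from $0$ to $s$. Set

$$
\hat\beta_\psi=y^\top x\;{\rm Re}\int_{\mathcal C}K_{2\omega/\sqrt p}(x)\,d\nu(\omega).
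$$

Below, $\omega=(\delta\pm i)r\in\mathcal C$, $s=2\omega/\sqrt p$, and $u$ lies on the segment from $0$ to $s$. Then $|u|\le|s|\le3r/\sqrt p\le\delta/5$. It follows that ${\rm Re}\,u-|u|^2\ge\delta|u|/2$.

**Second moment.** Put $a={\rm Re}\{u/(1-u)\}\ge0$, so that $1+2a=(1-|u|^2)/|1-u|^2$. A Gaussian integral gives

$$
E|e_u|^2=|1-u|^{-2}(1-|u|^2)^{-p/2}\exp\Big\{-\Lambda\frac{{\rm Re}\,u-|u|^2}{1-|u|^2}\Big\}.
$$

We have $p|s|^2/\{4(1-|s|^2)\}\le(1+2\delta^2)r^2\le(1+\epsilon)r^2$. Hence

$$
\|e_u\|_{L^2}\le2e^{(1+\epsilon)r^2}e^{-\delta\Lambda|u|/4}. \tag{S11}
$$

Tilting by $|e_u|^2$ leaves the law of $y$ unchanged. It divides the mean and covariance of $x$ by $1+2a\ge1$. So for $|\beta|\le1$, under the tilted law, $\|x\|$ and $\|y\|$ have $L^4$ norms at most $C\sqrt{\Lambda+p}$. Likewise, $y^\top x$ has $L^4$ norm at most $C(\Lambda+\sqrt p)$.

By Minkowski's inequality and (S11),

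$$
\|y^\top x\,K_s\|_{L^2}\le C(\Lambda+\sqrt p)\min\Big(|s|,\frac4{\delta\Lambda}\Big)e^{(1+\epsilon)r^2}\le C_\epsilon(1+r)e^{(1+\epsilon)r^2}.
$$

Integrating against $|d\nu|\le C_\epsilon e^{-(1+2\epsilon)r^2}dr$ shows that $\hat\beta_\psi\in\mathcal E_2(C_\epsilon)$.

**Variance.** The gradient of $y^\top x\,e_u$ in $y$ is $xe_u$. Its gradient in $x$ is $\{y-u(1-u)^{-1}(y^\top x)x\}e_u$. The Gaussian Poincaré inequality and the same moment bounds give

$$
\|y^\top x\,e_u-E(y^\top x\,e_u)\|_{L^2}\le C\sqrt{\Lambda+p}\,(1+r+\Lambda|u|)\,\|e_u\|_{L^2}.
$$

Integrate first over $u$, using (S11), and then against $|d\nu|$. This yields ${\rm Var}(\hat\beta_\psi)\le C_\epsilon(\Lambda+p)/\Lambda^2\le C_\epsilon V$.

**Bias.** Completing the square gives $E(xe_u)=\mu e^{-u\Lambda/2}$. Therefore

$$
E(y^\top x\,K_s)=\beta(1-e^{-s\Lambda/2})=\beta(1-e^{-\omega\kappa\sqrt p}).
$$

The second moment bound justifies interchanging the integrals. By Lemma 3, for $\kappa\sqrt p\ge\psi$,

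$$
{\rm RB}(\hat\beta_\psi;\mu)\le\Big|\int e^{-\omega\kappa\sqrt p}\,d\nu(\omega)\Big|\le C_\epsilon He^{-H^2}\le\exp\Big\{-(1-9\epsilon)\frac{\pi^2\psi^2}{16}\Big\}
$$

once $\psi\ge C_\epsilon$. Replacing $\epsilon$ by $\epsilon/9$ proves (b).

**Part (c).** For each fixed $\epsilon$, the conditions of (b) and the inequality $M\ge C_\epsilon$ eventually hold. This gives $\limsup\psi^{-2}\log\mathcal B_p\le-(1-\epsilon)\pi^2/16$.

For each fixed $\delta$, part (a) and $\log M=o(\psi^2)$ give $\liminf\psi^{-2}\log\mathcal B_p\ge-(1+C\delta)\pi^2/16$. Letting $\epsilon$ and $\delta$ tend to zero completes the proof. ∎
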